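# The Bianco and Yohai estimator in high-dimensional Gaussian logistic regression: an exact condition on the loss function

Claude

*Autonomous unpublished manuscript*

**Abstract:** Croux and Haesbroeck (2003) found a bounded loss for which the robust estimator of Bianco and Yohai exists whenever the maximum likelihood estimator does. We study this design problem when $p/n\to\kappa$, for Gaussian covariates with fixed intercept and signal strength. Maximum likelihood then exists for $\kappa$ below the threshold $h$ of Candès and Sur. We prove that a bounded loss $\rho$, subject to mild regularity conditions, keeps the estimator bounded for all $\kappa\in(0,h)$ if and only if $\limsup_{t\to\infty}t\{\rho(\infty)-\rho(t)\}/\log t=\infty$. Under this condition the estimator also resists a positive fraction of arbitrary outliers at each such $\kappa$. Otherwise it explodes, along a subsequence of dimensions, for a set of $\kappa$ having positive measure in every left neighborhood of $h$. The loss of Croux and Haesbroeck violates the condition. For all $\kappa<h$ close to $h$, with probability tending to one, their estimator has norm at least proportional to $n$ and exactly minimizes the number of misclassifications.

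**Keywords:** Breakdown, Logistic Regression, Overlap, Phase Transition, Robust Estimation.

**AMS subject classification:** 62F35, 62J12, 60D05.

## 1 Introduction

Consider independent observations $(x_i,y_i)\in\mathbb R^p\times\{0,1\}$, $1\le i\le n$, from the logit model
$$\mathbb P(y_i=1\mid x_i)=F(\alpha_0+\beta_0^tx_i),\qquad F(s)=1/(1+e^{-s}).$$
Write $\gamma=(\alpha,\beta^t)^t$ and $z_i=(1,x_i^t)^t$. The *margin* of observation $i$ is $u_i(\gamma)=(2y_i-1)z_i^t\gamma$, and the observation is misclassified if $u_i(\gamma)\le0$. The estimator $\hat\gamma_n$ of Bianco and Yohai (1996), abbreviated BY, is a global minimizer of
$$S(\gamma)=\sum_{i=1}^n\phi(-u_i(\gamma)),\tag{1.1}$$
where
$$\phi(s)=\rho(-\log F(-s))+G(F(s))+G(F(-s))-G(1),\qquad G(t)=\int_0^t\rho'(-\log v)\,dv.$$
We put $\psi=\phi'$. The choice $\rho(t)=t$ gives the Maximum Likelihood (ML) estimator, while a bounded $\rho$ limits the contribution of each outlier.

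We call $\rho$ *regular* if $\rho(0)=0$, $\rho(\infty)=1$, and $\rho'$ is continuous, nonnegative, positive on $[0,\log2]$ and tends to zero at infinity. For a bounded loss, $\rho(\infty)=1$ is only a normalization.

The ML estimator exists exactly when the sample is in *overlap*, that is, when no $\gamma\ne0$ has all its margins nonnegative (Albert and Anderson 1984). Croux and Haesbroeck (2003) observed that the original choice of Bianco and Yohai, $\rho'(t)\propto(1-t/c)_+$, often sends the minimum of (1.1) to infinity even for such samples. They traced this to the tail of $\rho$, and showed that
$$\rho'(t)\propto\exp\big(-\sqrt{\max(t,d)}\big),\qquad d>0,\tag{1.2}$$
gives an estimator which exists for every sample in overlap.

Existence puts no bound on the size of $\hat\gamma_n$, and this matters when $p$ is comparable to $n$. For Gaussian covariates and $p/n\to\kappa$, Candès and Sur (2020), extending Cover (1965), found the threshold $h$ below which there is overlap. Sur and Candès (2019) studied the ML estimator in that region, and Koriyama and Bellec (2025) obtained thresholds for general convex losses.

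Less is known for bounded losses. Mei, Bai and Montanari (2018) confine the parameter to a ball, and Bianco, Boente and Chebi (2022) add a penalty. The exact asymptotics of Vilucchio et al. (2025) need a norm constraint or a coercive penalty, together with a stability condition. Montanari and Saeed (2026) describe the local minima when $n/p$ exceeds a constant. OpenAI (2026) gives a variational formula for the free energy of a bounded potential on a sphere of fixed radius. To our knowledge, no earlier result decides whether one fixed bounded loss can keep the unconstrained minimizer bounded throughout $\kappa<h$.

This paper shows that such losses exist and identifies all the regular ones. They are those with
$$\limsup_{t\to\infty}\frac{t\,\{1-\rho(t)\}}{\log t}=\infty.\tag{1.3}$$
Neither the loss of Bianco and Yohai nor (1.2) satisfies this condition.

Section 2 states the characterization and proposes a loss satisfying (1.3). Section 3 deals with outliers, and Section 4 describes how the usual losses fail. All proofs are in the Appendix.

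## 2 Boundedness of the estimator

From now on $x_i\sim N_p(0,\Sigma)$ with $\Sigma$ nonsingular. The intercept $\alpha_0$, the signal strength $b=(\beta_0^t\Sigma\beta_0)^{1/2}$ and the loss $\rho$ stay fixed while $n,p\to\infty$. Parameters are measured by $\|\gamma\|^2=\alpha^2+\beta^t\Sigma\beta$, and "w.h.p." means with probability tending to one.

Let $U\sim N(0,1)$, let $Y$ be Bernoulli with $\mathbb P(Y=1\mid U)=F(\alpha_0+bU)$, and put $W=(2Y-1)(1,U)^t$. For an independent $Z\sim N(0,1)$, define
$$h=\min_{\theta\in\mathbb R^2}E(\theta^tW+Z)_-^2\in(0,1/2].$$
Theorem 1 of Candès and Sur (2020) states that, if $p/n\to\kappa\in(0,1)$, the probability of overlap tends to one for $\kappa<h$ and to zero for $\kappa>h$. In the second case w.h.p. no BY estimator exists, so $(0,h)$ is the largest open range one can hope for.

We say that the estimator *stays bounded* if, for some $R<\infty$, w.h.p. $S$ has a minimizer and all minimizers have norm at most $R$. It *explodes* if, for every $R$, w.h.p. $S$ has no minimizer of norm at most $R$.

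**Theorem 1.** *Let $\rho$ be regular, and consider the Gaussian model above.*

1. *If (1.3) holds, the BY estimator stays bounded whenever $p/n\to\kappa\in(0,h)$.*
2. *If (1.3) fails, every sequence of dimensions tending to infinity has a subsequence with the following property. There is a set $\mathcal K\subset(0,h)$, of positive Lebesgue measure in every interval $(h-\varepsilon,h)$, such that the BY estimator explodes when $p$ runs through the subsequence and $p/n\to\kappa\in\mathcal K$.*

*Hence the estimator stays bounded along all sequences with $\lim p/n\in(0,h)$ if and only if (1.3) holds.*

The condition involves neither $\alpha_0$, $b$ nor $\Sigma$. A simple loss satisfying it is
$$\rho(t)=1-(1+t/c)^{-1/2},\qquad c>0.\tag{2.1}$$
More generally, $\rho(t)=1-(1+t/c)^{-a}$ satisfies (1.3) exactly when $0<a<1$. Every regular loss with (1.3) is Fisher consistent and retains the finite-sample guarantee of Croux and Haesbroeck (Lemma 1).

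The rate $\log t/t$ can be understood as follows. At infinity, $S$ essentially counts misclassifications. The least possible count is
$$\nu=\nu_n=\min_\gamma\#\{i:u_i(\gamma)\le0\},$$
a measure of overlap studied by Christmann and Rousseeuw (2001). At a large finite norm $R$, the well classified points must be kept at a distance of about $\log R/R$ from the hyperplane, which costs of the order of $n\log R/R$ further errors. In return, each misclassified point contributes about $1-\rho(R)$ less than at infinity. Condition (1.3) says that the saving wins for some $R$, however small $\nu/n$ is.

For necessity one must exclude a larger saving from misclassified points lying very close to the hyperplane. Lemma 6 does so by showing that such points would allow a better hyperplane to be built.

## 3 Resistance to outliers

A slowly saturating loss might be suspected of losing its robustness. The next result shows that it does not. In logistic regression one must guard against implosion of the slope as well as explosion (Croux, Flandre and Haesbroeck 2002).

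**Proposition 1.** *In the Gaussian model, let $\rho$ be regular and satisfy (1.3), and let $p/n\to\kappa\in(0,h)$. There are $\varepsilon,c,R>0$, depending on $\rho,\alpha_0,b,\kappa$, such that the following holds w.h.p., simultaneously for all samples obtained by adding or replacing at most $\varepsilon n$ observations. The BY estimator exists, every minimizer has $\|\hat\gamma_n\|\le R$, and, if $b>0$, every minimizer has $\hat\beta_n^t\Sigma\beta_0\ge c$.*

The single loss (2.1) therefore has a positive asymptotic breakdown point at every $\kappa\in(0,h)$. For $b>0$, its fitted scores remain positively correlated with the true ones.

One outlier is enough to destroy this property for the ML estimator. Add the point $(\lambda\Sigma\beta_0,0)$ to a sample in overlap. The estimate remains in a bounded set, and the minimal objective is at most $(n+1)\log2$. This forces $\limsup_{\lambda\to\infty}\hat\beta_n^t\Sigma\beta_0\le0$.

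## 4 Rapidly redescending losses

For the losses in common use, explosion occurs on a whole interval, along every sequence, and can be described precisely.

**Proposition 2.** *In the Gaussian model, let $\rho$ be regular, with $\log\psi$ Lipschitz and $s^3\psi(s)\to0$ as $s\to\infty$. There is $\kappa_1<h$ such that, if $p/n\to\kappa\in(\kappa_1,h)$, then for some $c>0$ the following hold w.h.p.*

1. *Every minimizer of $S$, if there is one, misclassifies exactly $\nu$ observations and has norm at least $c\sqrt n$.*
2. *For the loss (1.2) a minimizer exists, and every minimizer satisfies $\|\hat\gamma_n\|\ge cn$ and $\min_i|z_i^t\hat\gamma_n|\ge c\sqrt n$.*

By formula (5.4) below, the assumptions hold for (1.2), for the original BY loss with tuning constant above $\log2$, and for least squares, $\rho(t)=1-e^{-t}$. Thus, on uncontaminated data in this range, the estimator of Croux and Haesbroeck exists but all its fitted probabilities are within $e^{-c\sqrt n}$ of 0 or 1.

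Some questions remain. For a general loss violating (1.3), we do not prove that $\mathcal K$ contains an interval. Non-Gaussian covariates are not treated. Finally, the results concern global minimizers, and we make no claim about the cost of computing them.

## 5 Appendix

By affine equivariance we take $\Sigma=I$ and $\beta_0=(b,0,\dots,0)^t$. Then $(2y_i-1)z_i=(W_i,g_i)$, where $W_i$ is distributed as $W$ and $g_i\sim N_{p-1}(0,I)$ is independent of $W_i$. Split $\gamma=(\theta,\xi)$ accordingly, so that $u_i(\gamma)=\theta^tW_i+\xi^tg_i$. Let $X$ be the matrix with rows $g_i^t$, and put
$$\Gamma_B=\{(\theta,\xi):\|\theta\|\le B,\ \|\xi\|=1\},\qquad \ell(u)=\phi(-u),\qquad \chi=-\ell',\qquad T(s)=1-\phi(s).$$
Let $r=E\,F(-|\alpha_0+bU|)>0$ be the Bayes error rate. Unless stated otherwise, the positive constants $c,C$ depend only on $\rho,\alpha_0,b$ and $B$.

We use four standard facts.

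**(A)** If $p/n\to\kappa\le1/2$, w.h.p. the singular values of $X$ lie in $[\sqrt n/4,2\sqrt n]$ (Davidson and Szarek 2001). Since $E\|W\|^2=2$, w.h.p.
$$\textstyle\sum_iu_i(\gamma)^2\le9n\|\gamma\|^2\quad\text{for all }\gamma.\tag{5.1}$$
On this event $S/n$ is $C$-Lipschitz, and at least half of the margins satisfy $|u_i(\gamma)|\le5\|\gamma\|$.

**(B)** There is $K=K(h)\ge1$ such that, if $p/n\to\kappa\in[h/2,h]$, w.h.p.
$$\|\lambda\|\le K\|\lambda\|_1/\sqrt n\quad\text{whenever }X^t\lambda=0\tag{5.2}$$
(Kashin 1977; Garnaev and Gluskin 1984). By duality, the sup-norm distance from $t\in\mathbb R^n$ to the range of $X$ is $\max\{\lambda^tt:X^t\lambda=0,\ \|\lambda\|_1\le1\}$. Together with (A), this shows that every $t$ admits a $v$ with
$$\|Xv-t\|_\infty\le K\|t\|/\sqrt n,\qquad\|v\|\le8K\|t\|/\sqrt n.\tag{5.3}$$

**(C)** The infimum over a nonrandom set of a sum of $n$ independent $[0,1]$-valued random functions differs from its mean by $O_P(\sqrt n)$ (McDiarmid 1989).

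**(D)** For a nonempty nonrandom $\mathcal A\subset\mathbb R^n$ and $\mathbf Z\sim N_n(0,I)$, the min-max inequality of Gordon (1985) gives
$$E\inf_{\|\xi\|=1}\operatorname{dist}(X\xi,\mathcal A)\ge E\operatorname{dist}(\mathbf Z,\mathcal A)-\sqrt p .$$
The infimum is a 1-Lipschitz function of $X$, so its variance is at most one.

Two further remarks will be needed. Scaling a minimizer of the error count to infinity gives $\inf S\le\nu$. Also, any $p+1$ of the $z_i$ are almost surely linearly independent. If a nonzero $\gamma$ has no negative margin, its zero margins can therefore be made positive by a small perturbation. So absence of overlap almost surely means $\nu=0$.

**Lemma 1:** Let $\rho$ be regular.

(a) The function $\chi$ is positive, bounded and uniformly continuous. For $s\ge0$,
$$\chi(s)\ge ce^{-2s},\qquad ce^{-2s}\le\ell(s)\le e^{-s},\qquad\tfrac12\{1-\rho(s+1)\}\le T(s)\le1-\rho(s)+Ce^{-s}.$$

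(b) The risk $E\ell(u_1(\gamma))$ is minimized at the true parameter $\gamma_0$, and its minimum $L_0$ satisfies $L_0<r$.

(c) If $\limsup_{s\to\infty}e^{\varepsilon s}T(s)=\infty$ for every $\varepsilon>0$, then $S$ has a minimizer for every sample in overlap. This applies to (1.2) and under (1.3).

Part (b) goes back to Bianco and Yohai (1996), and (c) is a version of Proposition 1 of Croux and Haesbroeck (2003).

**Proof of Lemma 1:** With $\lambda(s)=\log(1+e^s)$, differentiation gives
$$\psi(s)=F(s)w(s),\qquad w(s)=F(s)\rho'(\lambda(s))+F(-s)\rho'(\lambda(-s)).\tag{5.4}$$
The function $w$ is even, continuous and vanishes at infinity. For $s\ge0$ it satisfies $w(s)\ge cF(-s)$ and
$$\int_s^\infty w=1-\rho(\lambda(s))+\rho(\lambda(-s))\le1.$$
Since $\phi(-\infty)=0$ and $\phi(\infty)=1$, we have $\ell(s)=\int_s^\infty F(-t)w(t)\,dt$ and $T(s)=\int_s^\infty F(t)w(t)\,dt$. Part (a) follows, using $s\le\lambda(s)\le s+1$ and $\lambda(-s)\le e^{-s}$.

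For $0<\pi<1$, the function $\pi\ell(s)+(1-\pi)\ell(-s)$ has derivative $w(s)\{F(s)-\pi\}$. Its minimum is at $F^{-1}(\pi)$ and lies strictly below both limits $\pi$ and $1-\pi$. This gives (b).

For (c), suppose there is no minimizer. Take a minimizing sequence with $\|\gamma_k\|\to\infty$ along which each margin converges in $[-\infty,\infty]$. Let $J$ index the finite limits. The projections $\gamma_k'$ of $\gamma_k$ on the span of $\{z_i:i\in J\}$ converge to some $\gamma'$. For a fixed large $k$, the vector $\zeta=\gamma_k-\gamma_k'$ is nonzero. Its margins vanish on $J$ and have the signs of the infinite limits outside $J$. By overlap, one of them is negative. Hence, with constants depending on the sample,
$$S(\gamma'+t\zeta)-\inf S\le ne^{-ct}-T(Ct)$$
for all large $t$. The right side is negative for some large $t$, a contradiction. $\square$

**Lemma 2:** Let $p/n\to\kappa\le1/2$. For each $\eta>0$ there is $B\ge1$, not depending on $\kappa$, such that w.h.p. every $\gamma$ with $\|\theta\|\ge B\|\xi\|$ has at least $(r-\eta)n$ margins that are at most $-\|\theta\|/B$.

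**Proof of Lemma 2:** We may take $\|\theta\|=1$. The probability $\mathbb P(\theta^tW<0)$ is the error rate of a classification rule, so it is at least $r$. By lower semicontinuity and compactness, $\mathbb P(\theta^tW<-2B^{-1/2})\ge r-\eta/3$ for all unit $\theta$ when $B$ is large. The corresponding empirical frequencies converge uniformly in $\theta$. By (A), at most $4n/B$ indices have $|\xi^tg_i|>B^{-1/2}$. It remains to take $B\ge12/\eta$. $\square$

The next lemma is a rough form, with a signal added, of the bound of Gardner and Derrida (1988). Gordon's inequality was used for such bounds by Stojnic (2013).

**Lemma 3:** If $p/n\to\kappa\in(0,h)$, then w.h.p. $\nu\ge cn(h-\kappa)/\log\{1/(h-\kappa)\}$.

**Proof of Lemma 3:** Take $B$ from Lemma 2 with $\eta=r/2$, and let $0<\varepsilon<r/2$. If $\nu\le\varepsilon n$, an optimal $\gamma$ can w.h.p. be rescaled to lie in $\Gamma_B$. Then $X\xi$ belongs to
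$$\mathcal A=\{(v_i-\theta^tW_i)_{i\le n}:\ \|\theta\|\le B,\ v\text{ has at most }\varepsilon n\text{ negative coordinates}\}.$$
Now $\operatorname{dist}(\mathbf Z,\mathcal A)^2$ is the minimum over $\|\theta\|\le B$ of the sum $\sum_i(Z_i+\theta^tW_i)_-^2$ with its $\lfloor\varepsilon n\rfloor$ largest terms removed.

By the uniform law of large numbers, the full sum is at least $nh-o_P(n)$. For any $t>0$, the removed terms total at most
$$\varepsilon nt+\sum_i\{(|Z_i|+B\|W_i\|)^2-t\}_+ .$$
With $t=C\log(1/\varepsilon)$, this is w.h.p. at most $C_0n\varepsilon\log(1/\varepsilon)$.

If $C_0\varepsilon\log(1/\varepsilon)<h-\kappa$, then w.h.p. $\operatorname{dist}(\mathbf Z,\mathcal A)-\sqrt p$ exceeds a positive multiple of $\sqrt n$. Fact (D), applied conditionally on the $W_i$, shows that w.h.p. no unit $\xi$ has $X\xi\in\mathcal A$. Thus $\nu>\varepsilon n$ w.h.p., which gives the claim. $\square$

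The proof of Lemma 4 follows the density argument of Chernozhukov, Chetverikov and Kato (2015).

**Lemma 4:** Let $g$ be standard normal and $M=\sup(\mu+\xi^tg)$, the supremum being over a nonempty set of pairs with $|\mu|\le A$ and $\|\xi\|=1$. Let $H$ be the distribution function of $M$, and $\Phi$ the standard normal one. For $-1\le m\le m'\le1$,
$$H(m')-H(m)\le(A+2)(m'-m),\qquad H(m)\le e^{-\Phi'(A+1)(m'-m)}H(m').$$

**Proof of Lemma 4:** By monotone approximation, it suffices to treat finitely many variables $M_j=\mu_j+\xi_j^tg$ with distinct $\xi_j$. Ties then have probability zero, and $M$ has density
$$H'(s)=\sum_j\Phi'(s-\mu_j)q_j(s),\qquad q_j(s)=\mathbb P(M_k\le s\text{ for all }k\mid M_j=s).$$
Given $M_j=s$, the vector $(M_k-s)_k$ equals $(-(1-\xi_j^t\xi_k)s)_k$ plus a vector whose law does not depend on $s$. So $q_j$ is nondecreasing. Consequently
$$\sum_jq_j(s)\{1-\Phi(s-\mu_j)\}\le1-H(s),\qquad H(s)\le\sum_jq_j(s).$$
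Since $\Phi'(t)\le(1+|t|)\{1-\Phi(t)\}$, we get $\Phi'(A+1)H\le H'\le A+2$ on $[-1,1]$. Integration finishes the proof. $\square$

We now count errors at a threshold $m$, allowing the margins a total correction of root mean square $\sigma$:
$$N_B(m,\sigma)=\min\Big\{\#\{i:u_i(\gamma)+t_i\le m\}:\ \gamma\in\Gamma_B,\ t\in[0,1]^n,\ \|t\|\le\sigma\sqrt n\Big\}.$$
Put $N_B(m)=N_B(m,0)$. Note that $N_B(m)\ge\nu$ for $m\ge0$.

**Lemma 5:** (a) For $-1\le m\le m'\le1$ and $\sigma\ge0$,
$$EN_B(m',\sigma)-EN_B(m,\sigma)\le(2B+3)\,n\,(m'-m).$$

(b) There is $c_B\in(0,1)$ such that, for fixed $m,\varepsilon\in(0,1)$ and $0<q\le c_Bm\varepsilon^{2B^2}$, and for sample sizes $n=(1-q)n'+o(n')$ in the same dimension,
$$E\nu_{n'}\le EN_B(m)+q\varepsilon n'+o(n').$$

**Proof of Lemma 5:** Give each observation its own threshold $m_i$. The count is upper semicontinuous in $(\gamma,t)$, so we may minimize over a countable dense set. Fix $i$. Let $N'$ be the minimal count among the other observations, and let $M$ be the supremum of $u_i(\gamma)+t_i$ over the pairs attaining $N'$. Since counts are integers, the minimal count for all observations is exactly
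$$N'+1\{M\le m_i\}.$$
Conditionally on $W_i$ and the other observations, Lemma 4 applies to $M$ with $A=B\|W_i\|+1$, or with $A=B\|W_i\|$ when $\sigma=0$. Raising the thresholds one at a time gives (a).

For (b), take $\sigma=0$ and $a^2=1+2\log(1/\varepsilon)$, so that $\mathbb P(\|W_i\|>a)\le\varepsilon$. We have $\Phi'(Ba+1)\ge2c_B\varepsilon^{2B^2}$ for a suitable $c_B$, and hence $e^{-\Phi'(Ba+1)m}\le1-q$. On $\{\|W_i\|\le a\}$, the conditional probabilities therefore satisfy $H(0)\le(1-q)H(m)$. On the complement, $H(0)\le(1-q)H(m)+q$. Thus
$$\mathbb P(M\le0)\le(1-q)\mathbb P(M\le m)+q\varepsilon .$$

Start with $n'$ observations at threshold $0$, where the minimal count is at least $\nu_{n'}$. One after the other, independently delete each observation with probability $q$, and otherwise raise its threshold to $m$. Each step lowers the expected minimal count by at most $q\varepsilon$. The number of observations left differs from $n$ by $o(n')$ in mean, and each observation changes the count by at most one. $\square$

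The following lemma is the main tool for necessity. It says that replacing the error count by a quadratic ramp of width $\omega$ saves only $O(n\omega^2)$. A depletion of misclassified points near an optimal hyperplane appears in the replica calculations for the perceptron (Györgyi and Reimann 1997). Deducing such a depletion from optimality is in the spirit of the stability arguments reviewed by Müller and Wyart (2015).

**Lemma 6:** Let $p/n\to\kappa\in[h/2,h]$ and fix $m\in(0,1/4]$. Uniformly in $\gamma\in\Gamma_B$ and $\omega>0$,
$$\frac1n\sum_i\min\Big\{1,\frac{(4m-u_i(\gamma))_+^2}{\omega^2}\Big\}\ge\frac{EN_{2B}(m)}n-C\omega^2-o_P(1),$$
where $C\ge1$ does not depend on $m$ or $\kappa$.

**Proof of Lemma 6:** Fix $\sigma\le1/(16K)$, let $(\theta,\xi,t)$ attain $N_B(2m+K\sigma,\sigma)$, and take $v$ from (5.3). Every observation not counted has margin above $2m$ under $(\theta,\xi+v)$. Also $1/2\le\|\xi+v\|\le3/2$. After normalization we obtain, w.h.p.,
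$$N_{2B}(m)\le N_B(2m+K\sigma,\sigma).$$
Lemma 5(a) and (C) then give
$$N_B(2m,\sigma)\ge EN_{2B}(m)-C_1\sigma n-o_P(n).\tag{5.5}$$
The left side is monotone in $\sigma$, so finite grids make (5.5) uniform over $\sigma\le1/(16K)$. For larger $\sigma$ it is trivial once $C_1\ge16K$.

The lemma is trivial for $\omega>1$. For $\omega\le1$ and $\gamma\in\Gamma_B$, set $t_i=4m-u_i(\gamma)$ if this number lies in $(0,\omega)$, and $t_i=0$ otherwise. Let $\sigma=\|t\|/\sqrt n$. Only indices with $u_i\le4m-\omega$ can have $u_i+t_i\le2m$. The sum in the lemma is therefore
$$\#\{i:u_i\le4m-\omega\}+n\sigma^2/\omega^2\ge N_B(2m,\sigma)+n\sigma^2/\omega^2 .$$
Apply (5.5) and $\sigma^2/\omega^2-C_1\sigma\ge-C_1^2\omega^2/4$. $\square$

**Proof of Theorem 1, part 1:** We show that there are $\eta>0$ and $R_1<\infty$, depending also on $\kappa$, such that w.h.p.
$$\inf_{\|\gamma\|\ge R_1}S(\gamma)\ge\inf S+\eta n.\tag{5.6}$$
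The claim then follows from the continuity of $S$.

Put $\eta_0=(r-L_0)/4$, take $B$ from Lemma 2 for $\eta_0$, and let $\bar N=EN_B(0)/n$. By Lemma 3, w.h.p. $\nu\ge2\varepsilon_0n$ for some $\varepsilon_0>0$. By (5.1), each $\gamma\in\Gamma_B$ has at most $\varepsilon_0n$ margins below $-D$, where $D^2=9(1+B^2)/\varepsilon_0$.

For $R\ge3$, put $m=\log R/R$ and let $\gamma\in\Gamma_B$ attain $N_B(m)$. At least $\varepsilon_0n$ of its margins lie in $[-D,0]$, so
$$S(R\gamma)\le N_B(m)+n\ell(Rm)-\varepsilon_0nT(RD).$$
Since $\ell(Rm)\le1/R$, Lemma 5(a) and (C) give
$$\inf S/n\le\bar N+C\log R/R-\varepsilon_0T(RD)+o_P(1).$$
By (1.3) and Lemma 1(a), we can fix $R$ with $\varepsilon_0T(RD)>C\log R/R$. Hence, for some $\eta\in(0,\eta_0]$, w.h.p.
$$\inf S\le n\min(\bar N-4\eta,\ L_0+\eta_0),\tag{5.7}$$
where the second bound comes from $S(\gamma_0)$.

Now let $\|\gamma\|\ge R_1$, with $R_1$ large. If $\|\theta\|\ge B\|\xi\|$, Lemma 2 gives
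$$S(\gamma)\ge n(r-\eta_0)-nT(\|\theta\|/B)\ge n(L_0+2\eta_0).$$
Otherwise put $t=\eta/(2B+3)$. By Lemma 5(a) and (C), w.h.p.
$$S(\gamma)\ge N_B(-t)-nT(t\|\xi\|)\ge n(\bar N-3\eta).$$
Comparison with (5.7) proves (5.6). $\square$

**Proof of Theorem 1, part 2:** Now $T(s)\le C\log s/s$ for $s\ge2$. Fix $B$ from Lemma 2 with $\eta=r/2$, and put $\tau=1/(160B^2)$. The constants $c,C$ below do not depend on $\delta$, $m$ or $R$.

*Step 1: choice of the ratios.* Adding an observation increases $\nu$ by 0 or 1. By the Arzelà–Ascoli theorem there is a subsequence of dimensions along which
$$(h/p)\,E\nu_{\lfloor(1+\delta)p/h\rfloor}\longrightarrow\Omega(\delta)$$
uniformly on $[-1/2,1]$, with $\Omega$ nondecreasing and 1-Lipschitz. The theorem of Candès and Sur gives $\Omega(0)=0$, so $\Omega(\delta)\le\delta$ for $\delta\ge0$. By Lemma 3, $\Omega(\delta)\ge2\delta^{1+\tau}$ on $[0,2\delta_1]$ for some $\delta_1\in(0,1/2)$.

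Put
$$j(\delta)=\min_{\delta\le\delta'\le2\delta_1}\{\Omega(\delta')-\delta'^{\,1+\tau}\},$$
and let $\Delta$ be the set of $\delta\in(0,\delta_1)$ for which this minimum is attained at $\delta'=\delta$. The function $j$ is Lipschitz, vanishes only at 0, and is locally constant on $(0,\delta_1)\setminus\Delta$. So $\Delta$ has positive measure in every right neighborhood of 0. For $\delta\in\Delta$ and $0\le s\le\delta_1$,
$$\Omega(\delta+s)-\Omega(\delta)\ge(\delta+s)^{1+\tau}-\delta^{1+\tau}\ge s(\delta+s)^\tau.\tag{5.8}$$

We take $\mathcal K=\{h/(1+\delta):\delta\in\Delta,\ \delta<\delta_2\}$, with $\delta_2$ to be chosen. Fix such a $\delta$ and let $p/n\to h/(1+\delta)$. By (C), $\nu/n$ converges in probability to $\bar\nu=\Omega(\delta)/(1+\delta)\le\delta$.

*Step 2: the cost of a positive margin.* Fix $m>0$ with $\mu=\delta+m$ sufficiently small. Set
$$\varepsilon=\mu^{2\tau},\qquad s=m\mu^{1/8},\qquad q=\frac s{1+\delta+s},\qquad n'=\lfloor(1+\delta+s)p/h\rfloor.$$
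Then $n=(1-q)n'+o(n')$ and $q\le c_{2B}m\mu^{1/10}=c_{2B}m\varepsilon^{8B^2}$. Also $\delta+s\ge\mu^{9/8}$. Lemma 5(b) and (5.8) yield
$$\liminf\frac hp\,EN_{2B}(m)\ge\Omega(\delta+s)-s\varepsilon\ge\Omega(\delta)+s(\mu^{9\tau/8}-\mu^{2\tau})\ge\Omega(\delta)+2m\mu^{1/4}.$$
Therefore
$$\liminf EN_{2B}(m)/n\ge\nu^*:=\bar\nu+m\mu^{1/4},\qquad\text{and }\nu^*\le\mu.\tag{5.9}$$

*Step 3: the loss dominates a mixture of ramps.* For large $R$, let $m=\log R/(40R)$. For $t>R^{-7/8}$ we have $4m-t\le-t/2$, and so
$$1-\ell(R(4m-t))\le T\big(R\min(t,1)/2\big)\le C_2m/\min(t,1)\le3/4.\tag{5.10}$$
Let $\omega$ be a random variable in $[R^{-3/4},\infty]$ with
$$\mathbb P(\omega\ge t)=3C_2m/\min(t,1)\qquad\text{for }t>R^{-3/4}.$$
This defines a distribution when $R$ is large. We claim that
$$\ell(Ru)\ge E\min\{1,(4m-u)_+^2/\omega^2\}\qquad\text{for all }u.\tag{5.11}$$
Write $t=4m-u$. There are three cases.

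- If $t\le0$, the right side vanishes.
- If $0<t\le R^{-7/8}$, the right side is at most $R^{-1/4}$. By Lemma 1(a), the left side is at least $\ell(4Rm)\ge cR^{-1/5}$.
- If $t>R^{-7/8}$, one minus the right side is at least $\frac34\mathbb P(\omega\ge2t)\ge C_2m/\min(t,1)$, and (5.10) applies.

*Step 4: large finite norms are not optimal.* The left side in Lemma 6 is nonnegative. By (5.9) it is thus at least $\nu^*-\min(\nu^*,C\omega^2)-o_P(1)$, uniformly in $\omega\le\infty$. Moreover,
$$E\min(\nu^*,C\omega^2)=\int_0^{\sqrt{\nu^*/C}}2Ct\,\mathbb P(\omega>t)\,dt\le CR^{-3/2}+C'm\sqrt{\nu^*}\le C''m\mu^{1/2},$$
since $1/R\le m\le\mu$. Averaging over $\omega$ and using (5.11), we find
$$\inf_{\gamma\in\Gamma_B}S(R\gamma)/n\ge\bar\nu+m(\mu^{1/4}-C''\mu^{1/2})-o_P(1)\ge\bar\nu+\tfrac12m\delta^{1/4}-o_P(1).\tag{5.12}$$
This holds for each fixed $R\ge R_0$, provided $R_0$ is large and $\delta_2$ is small. Both depend only on $\rho,\alpha_0,b$. As $S/n$ is Lipschitz, finite grids make (5.12) uniform over $R\in[R_0,R_1]$, for any $R_1$.

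*Step 5: the remaining parameters.* If $\|\theta\|\ge B\|\xi\|$, Lemma 2 gives $S(\gamma)/n\ge\ell(0)r/2$. If $\|\theta\|<B\|\xi\|$ and $\|\xi\|\le R_0$, then (A) gives $S(\gamma)/n\ge\ell(5(1+B)R_0)/2$. Reduce $\delta_2$ so that both bounds exceed $2\delta_2$.

For every $R_1$, the minimum of $S/n$ over $\|\gamma\|\le R_1$ now exceeds $\bar\nu$ by a positive constant, w.h.p. But $\inf S/n\le\nu/n=\bar\nu+o_P(1)$. So this ball contains no minimizer. $\square$

**Proof of Proposition 1:** Here constants may depend on $\kappa$. Adding or replacing $k$ observations changes $S$ by at most $k$ at every $\gamma$. Existence and the norm bound therefore follow from (5.6) when $2\varepsilon<\eta$. For $b>0$ it likewise suffices to find $c,\eta'>0$ such that, w.h.p.,
$$S(\gamma)\ge\inf S+\eta'n\quad\text{whenever }\|\gamma\|\le R_1\text{ and }\theta_2\le c.\tag{5.13}$$

Let $Q(\alpha,t)=\min_{\|\xi\|\le R_1}S((\alpha,t),\xi)/n$. We show that for each $|\alpha|\le R_1$ and $0\le t\le R_1$ there is a $t'$ with
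$$EQ(\alpha,-t)\ge EQ(\alpha,t')+c'\tag{5.14}$$
for large $n$, where $c'>0$ does not depend on $(\alpha,t)$. Then (5.13) follows from (C), a finite grid and the Lipschitz property.

Write $W=(Y',V)$. Given $Y'$, the density of $V$ is proportional to $\Phi'(v)F(Y'\alpha_0+bv)$. Hence $E(V\mid Y')\ge c$. By Lemma 1(a), uniformly in $u$ as $s\downarrow0$,
$$E\{\ell(u+sV)\mid Y'\}\le\ell(u)-cs\chi(u)+o(s).$$
A minimizer for $Q(\alpha,0)$ can be chosen as a function of the $(Y_i',g_i)$ alone. By (A), w.h.p. half of its margins lie in a fixed bounded interval, on which $\chi$ is bounded below. So $EQ(\alpha,s)\le EQ(\alpha,0)-cs$ for some fixed small $s$. Since $EQ$ is Lipschitz in $t$, this proves (5.14) with $t'=s$ for all $t$ up to some $t_0>0$.

Now let $t\ge t_0$. Given $Y'$, the likelihood ratio of $V$ to $-V$ is strictly increasing. The quantile coupling thus provides $V_i'<V_i$ with $(Y_i',V_i')$ distributed as $(Y',-V)$. Choose $\iota>0$ with $\mathbb P(V_i-V_i'\ge\iota)>3/4$.

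Computed with the $V_i'$, the minimum $Q(\alpha,t)$ has the law of $Q(\alpha,-t)$. At its minimizer, w.h.p. at least $n/4$ observations have both a margin in a fixed bounded interval and $V_i-V_i'\ge\iota$. Restoring the $V_i$ raises all margins, and raises these by at least $t_0\iota$. This lowers the objective by at least $cn$, proving (5.14) with $t'=t$. $\square$

**Proof of Proposition 2:** Take $\kappa_1\ge h/2$. Let $\gamma$ be a minimizer, and put $\chi_i=\chi(u_i)$ and $f=\sum_i\chi_i/n>0$. Since $\log\chi$ is Lipschitz, we have $\chi\le C\ell$ and
$$|\ell(u+t)-\ell(u)+t\chi(u)|\le C\chi(u)t^2\qquad(|t|\le1).\tag{5.15}$$
For each small $\varepsilon>0$, the first $(1-\varepsilon)p/h$ observations are w.h.p. separable. Hence w.h.p. $f\le C\nu/n\le C(h-\kappa)$, which is as small as we wish if $\kappa_1$ is close to $h$. The first-order conditions and (5.2) give
$$\textstyle\sum_i\chi_ig_i=0,\qquad\sum_i\chi_iu_i=0,\qquad\sum_i\chi_i^2\le K^2nf^2.\tag{5.16}$$

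Suppose $u_i=-s$ with $1\le s\le\sqrt n/(3K)$. Apply (5.3) to $s+2$ times the $i$th unit vector, and add the resulting $v$ to $\xi$. The $i$th margin increases by between $s+1$ and $4s$. The others change by at most $3Ks/\sqrt n\le1$. Minimality, (5.15) and the first identity in (5.16) imply
$$0\le\ell(1)-\ell(0)+4s\psi(s)+Cfs^2.$$
As $s\psi(s)\to0$, there is a constant $s_0\ge1$ such that no margin lies in $(-s_1,-s_0)$, where $s_1=c\min(f^{-1/2},\sqrt n)$.

On $[-s_0,1]$ we have $\chi(u)(1-u)\le C\chi(u)^2$. By (5.16),
$$nf=\sum_i\chi_i(1-u_i)\le Cnf^2+2n\sup_{s\ge s_1}s\psi(s).$$
For small $f$ this yields
$$f\le C\max(f,1/n)\sup_{s\ge s_1}s^3\psi(s).$$
If $\kappa_1$ is close enough to $h$ and $n$ is large, then $C\sup_{s\ge s_1}s^3\psi(s)<1$. Therefore $f<1/n$ and $s_1=c\sqrt n$. The same inequality now gives $nf=o(1)$. Since each $\chi_i\le nf$, no margin lies in $[-s_0,1]$.

So every margin is either above 1 or at most $-c\sqrt n$. If $k$ of them are negative, then
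$$k-nT(c\sqrt n)\le S(\gamma)\le\nu\le k.$$
As $T(s)=o(s^{-2})$, we get $k=\nu$. Lemma 3 and (5.1) give the norm bound of part 1, with a constant depending on $\kappa$.

For (1.2), existence follows from Lemma 1(c). Let $A$ be the smallest positive margin, and let $u_i=-s_2$ be the negative margin closest to zero. Then
$$A\le2Ks_2/\sqrt n.$$
Otherwise (5.3), applied to $2s_2$ times the $i$th unit vector, would correct observation $i$ and keep all positive margins positive, contradicting $k=\nu$.

The second identity in (5.16), with $\psi(s)\le Ce^{-\sqrt s}$, gives
$$ce^{-2A}\le A\chi(A)\le\sum_{u_j<0}\chi_j|u_j|\le Cne^{-\sqrt{s_2}/2}.$$
Since $s_2\ge c\sqrt n$, it follows for large $n$ that $\sqrt{s_2}\le5A\le10Ks_2/\sqrt n$. Thus $s_2\ge n/(100K^2)$ and $A\ge\sqrt n/(50K)$. Finally $9n\|\gamma\|^2\ge\nu s_2^2$ by (5.1), and Lemma 3 completes the proof. $\square$
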